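# The Edge of Chaos Is Not Always an Edge in Wide Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide random graph convolutional networks (GCNs) stop oversmoothing once their weight variance passes a threshold. Their information propagation depth diverges at this threshold, which suggests that the variance has to be tuned to it. We ask whether the depth becomes finite again on the other side, and find that the answer depends on the dimension $d$ of the graph.

We work at infinite width, with the erf non-linearity, no bias, and inputs that are uncorrelated across nodes. The graphs are infinite lattices and continuum geometric graphs with Gaussian edge weights. Propagation depth is measured by the decay of the correlation between two inputs.

For $d\le3$ the depth is finite at every variance past the threshold. On geometric graphs with $d\ge5$ it is *infinite at every such variance*. There, $l$ layers transmit a weak correlation with a factor of at least $c\,l^{-b_d}$, where $b_5=1$ and $b_d$ tends to the best possible exponent $1/2$ as $d\to\infty$. The depth is also infinite at every such variance on lattices of sufficiently large dimension. Assuming that the covariance converges with depth, we obtain infinite depth on the four-dimensional geometric graph, and on an interval of variances on every lattice with $d\ge5$.

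## 1 Introduction

A deep random network with large weights is chaotic: two correlated inputs lose their correlation as they pass through the layers. In fully connected networks this loss is exponential. Its scale, the *propagation depth*, is finite throughout the chaotic phase and diverges at the boundary, the edge of chaos [2, 3].

Epping, René, Helias and Schaub [1] carried this picture over to GCNs. They identified the chaotic phase with a phase without oversmoothing and proposed initializing near the transition, where the propagation depth diverges. This seems to leave a trade-off. A larger variance separates the nodes more strongly, but should erase the input after fewer layers.

We ask whether that trade-off is real: **is the propagation depth of a GCN finite inside the non-oversmoothing phase?**

The question arises because of a feedback that fully connected networks lack. When neighboring nodes carry different features, averaging them lowers the variance of the preactivations. The non-linearity is then less saturated, and its mean gain rises. We show that in high dimension this feedback drives the long-run gain exactly to its critical value, however large the weights are. In dimension at most three it does not.

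The table summarizes our results for the setting of Section 3: infinite width, erf, no bias, and inputs uncorrelated across nodes. In this setting the non-oversmoothing phase is $\sigma_w^2>1$.

| Graph | Weight variance | Propagation depth | Further assumption |
|---|---|---|---|
| geometric or lattice, $d\le3$ | all $\sigma_w^2>1$ | finite | none |
| geometric, $d\ge5$ | all $\sigma_w^2>1$ | infinite | none |
| lattice, $d$ sufficiently large | all $\sigma_w^2>1$ | infinite | none |
| geometric, $d=4$ | all $\sigma_w^2>1$ | infinite | covariance converges |
| lattice, $d\ge5$ | $1<\sigma_w^2<1+\varepsilon_d$ | infinite | covariance converges |

Convergence of the covariance is the standing assumption of [1]. Under it, the critical dimension of geometric graphs is exactly four. The first three rows do not use it.

## 2 Related Work

For fully connected networks, the analysis of [2, 3] was made global by Joudaki and Hofmann [4]. Combette, Pustelnik and Venaille [5] find that input correlations survive to infinite depth at only one point of the parameter plane. In convolutional networks without pooling, the spatial modes have depth scales no larger than the fully connected one [6].

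Extended critical regimes are known when the network is modified. Residual connections lead to polynomial decay [7]. Combined with layer normalization, they give criticality for every initialization [8]. Heavy-tailed weights have also been reported to widen the critical line [9]. Our networks have Gaussian weights, no residual branch and no normalization.

For GCNs, depth limits of the Gaussian process (GP) kernel have been studied for ReLU [10] and for linear networks on block models [11]. Zhu et al. [12] design architectures that maintain near-critical propagation. The closest work is [1], whose recursion we use. To our knowledge, neither a critical phase nor a critical dimension has been identified for it.

Several of our tools come from the theory of $\partial_tu=\Delta u+u^3$. The upper bound in Proposition 1(c) follows Weissler [13]. Theorem 2 adapts the classical non-existence of positive stationary supersolutions for $d\le3$ (see [14]). Theorem 5 uses Pohozaev's dilation argument [15]. Propagating an inequality between a solution and its radial derivative is an idea of Friedman and McLeod [16]; the inequality we need must hold under an arbitrary sequence of gains. Our reflection inequalities on the lattice are of the type introduced by Messager and Miracle-Solé [17].

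## 3 Background

### 3.1 Network architecture and graphs

We use the unbiased GCN from the experiments of [1],

$$\boldsymbol X^{(l)}=\phi\big(A\boldsymbol X^{(l-1)}\boldsymbol W^{(l)\top}\big),\qquad \phi(h)=\operatorname{erf}\big(\tfrac{\sqrt\pi}{2}h\big).$$

The weights are independent centered Gaussians of variance $\sigma_w^2/\text{width}$. We consider two families of row-stochastic shift operators $A$.

* The **lattice** $\mathbb L_d$ has node set $\mathbb Z^d$, with an edge between $x$ and $y$ when $|x-y|_\infty=1$. The operator $A$ averages over the $3^d$ nodes of the closed neighborhood. This is the operator of Kipf and Welling [18], and also that of [1] with $g=1-3^{-d}$.
* The **geometric graph** $\mathbb G_d$ has node set $\mathbb R^d$ and $Af(x)=\pi^{-d/2}\int e^{-|x-y|^2}f(y)\,dy$. It is the continuum model of a dense uniform point cloud with Gaussian edge weights.

Put $P=A^2$, and let $p_l$ be the convolution kernel of $P^l$. On both graphs $p_l(0)\asymp l^{-d/2}$. On the lattice, integrals over nodes denote sums.

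### 3.2 Gaussian process description

We take input features that have equal norm and are uncorrelated across nodes (white noise on $\mathbb G_d$). At infinite width, the covariance of the preactivations at nodes $y$ and $y+x$ is then a function $K^{(l)}(x)$, with $K^{(1)}=k\,p_1$ for some $k>0$. Define

$$u_l(x)=\frac{\frac\pi2K^{(l)}(x)}{1+\frac\pi2K^{(l)}(0)}\in[0,1),\qquad \theta_l=\arcsin u_l .$$

The GP recursion of [1] reads $K^{(l+1)}=\frac2\pi\sigma_w^2P\theta_l$. Equivalently,

$$u_{l+1}=\kappa_{l+1}P\arcsin u_l,\qquad \kappa_l=\sigma_w^2\big(1-u_l(0)\big).\tag{1}$$

The number $\kappa_l=\sigma_w^2\langle\phi'(h^{(l)})\rangle^2$ is the mean gain of layer $l$. We write $u_1=\Gamma_1p_1$ and $\Gamma_l=\Gamma_1\kappa_2\cdots\kappa_l$.

The feature distance of [1] between nodes $0$ and $x$ equals $\frac4\pi(\theta_l(0)-\theta_l(x))$. For $\sigma_w^2\le1$ we have $K^{(l)}\to0$, because $\arcsin u<u/(1-u)$ on $(0,1)$. We therefore assume $\sigma_w^2>1$ throughout. Unless stated otherwise, positive constants $c,C$ may depend on $d,\sigma_w,k$, but not on the layer.

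### 3.3 Correlation between two inputs

Feed a second input with the same statistics through the same weights. Let it have correlation $\rho\in(0,1)$ with the first input at each node, and none across nodes. The cross-covariance, normalized like $u_l$, satisfies

$$\tilde u_1=\rho u_1,\qquad \tilde u_{l+1}=\kappa_{l+1}P\arcsin\tilde u_l .$$

The correlation at a node in layer $l$ is $\rho_l=\tilde u_l(0)/u_l(0)$. We define the *transmission* $\tau_l$ and the *propagation depth* $\xi$ by

$$\tau_l=\lim_{\rho\to0}\frac{\rho_l}{\rho},\qquad \frac1\xi=\limsup_{l\to\infty}\frac{-\ln\tau_l}{l}.$$

We call the network *critical* if $\xi=\infty$.

This is the correlation depth of [3], and it also fits the definition in [1]. Two inputs on a graph are one input on two disjoint copies of it. At an equilibrium with gain $\kappa$ and zero cross-covariance, the linearization of [1] acts on the cross block as $\kappa A\otimes A$. Its largest depth on that block is $-1/\ln\kappa$, in agreement with Proposition 1(b) below.

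## 4 Results

### 4.1 Propagation depths

We begin with facts that hold in every dimension. They are proved in Appendices A and B.

**Proposition 1.** *On $\mathbb L_d$ and $\mathbb G_d$, for every $d\ge1$ and $\sigma_w^2>1$:*

*(a) $\tau_l=\Gamma_lp_l(0)/u_l(0)\le1$. For each $\rho\in(0,1)$ there is $\vartheta>0$ with $\rho\,\tau_l\le\rho_l\le\rho\,\tau_l^{\vartheta}$ for all $l$.*

*(b) $\inf_lu_l(0)>0$. Hence $\tau_l\asymp\Gamma_l\,l^{-d/2}$.*

*(c) $\sum_{l=L}^{2L}\tau_l^2\le C$ for all $L$.*

*(d) The network does not oversmooth: for some $x$, the feature distance between $0$ and $x$ does not tend to zero.*

By (a), whether correlations decay exponentially does not depend on $\rho$. By (c), no bound $\tau_l\ge c\,l^{-b}$ can hold with $b<1/2$.

In low dimension a GCN behaves as the fully connected theory suggests (Appendix C).

**Theorem 2.** *Let $d\le3$ and $\sigma_w^2>1$. On $\mathbb L_d$ and $\mathbb G_d$ we have $\tau_l\le Ce^{-cl}$. In particular, $\xi<\infty$.*

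These graphs have arbitrarily slow diffusive modes, so slow diffusion alone does not make a network critical.

### 4.2 The critical phase of GCNs

The role of the dimension can be guessed from (1). For small, slowly varying $u$ on $\mathbb G_d$, the equilibrium equation formally becomes

$$-\tfrac12\Delta u+(1-\kappa)u=\tfrac16u^3 .$$

With $\kappa<1$, this equation has positive decaying solutions only for $d\le3$. This heuristic covers neither large weights nor orbits that fail to converge.

Our proofs rest on an exact comparison. The non-linearity multiplies $u_l$ by

$$w_l=\theta_l/\sin\theta_l\in[1,\pi/2],$$

and it multiplies the spatial derivative of $u_l$ by $1/\cos\theta_l$. The Adamović–Mitrinović inequality states that

$$\frac1{\cos\theta}\ \ge\ \Big(\frac{\theta}{\sin\theta}\Big)^3,\qquad 0<\theta<\frac\pi2 .\tag{2}$$

(Indeed, $\sin\theta\,(\cos\theta)^{-1/3}$ has derivative $\frac23\cos^{2/3}\theta+\frac13\cos^{-4/3}\theta\ge1$.)

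Thus any amplification of the covariance is at least cubed for its derivative. A positive decreasing function cannot be outgrown by its own derivative, so aggregation has to damp the derivative more strongly. In high dimension that extra damping is weak, and this limits the amplification.

#### 4.2.1 Geometric graphs

Rotational symmetry turns this argument into an explicit bound (Appendix D).

**Theorem 3.** *Let $d\ge5$ and*

$$b_d=\tfrac12\Big(d-2-\sqrt{d^2-6d+6}\Big).$$

*On $\mathbb G_d$, for every $\sigma_w^2>1$, we have $\tau_l\ge c\,l^{-b_d}$ for all $l$. In particular, the entire non-oversmoothing phase is critical.*

Here $b_5=1$, $b_6\approx0.78$, and $b_d=\frac12+\frac3{4d}+O(d^{-2})$. By Proposition 1(c), the exponent is asymptotically optimal as $d\to\infty$.

#### 4.2.2 Lattices

The phenomenon also occurs on unweighted graphs of bounded degree. In Appendix E we replace rotational symmetry by a comparison of random walks.

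**Theorem 4.** *There are absolute constants $d_0,\gamma,C_0$ with the following property. On $\mathbb L_d$ with $d\ge d_0$, for every $\sigma_w^2>1$ and all $l$,*

$$\tau_l\ge p_l(0)\,(C_0l)^{-\gamma}.$$

*In particular, the entire non-oversmoothing phase is critical.*

#### 4.2.3 Intermediate dimensions

If the covariance reaches an equilibrium, we can go down to lower dimensions (Appendix F).

**Theorem 5.** *Assume that $K^{(l)}$ converges pointwise. Then $\kappa_l\to1$ and $\xi=\infty$ in each of the following cases:*

*(a) on $\mathbb G_4$, for every $\sigma_w^2>1$;*

*(b) on $\mathbb L_d$ with $d\ge5$, for $1<\sigma_w^2<1+\varepsilon_d$, where $\varepsilon_d>0$ depends only on $d$.*

Whenever a critical network converges, its gain tends to one. By (1), its equilibrium variance is then exactly

$$K^{\rm eq}(0)=\tfrac2\pi(\sigma_w^2-1).$$

### 4.3 Implications for readouts and finite graphs

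A graph-level readout averages the preactivations over the nodes. The correlation between the averaged outputs of the two inputs is $\bar\rho_l=\int\tilde u_l\big/\int u_l$. Appendices D and E also bound this quantity, uniformly in the weight variance.

**Corollary 6.** *On $\mathbb G_d$ with $d\ge5$ we have $\bar\rho_l\ge c_d\,\rho\,l^{-(2b_d-1)/4}$, where $c_d>0$ depends only on $d$. On $\mathbb L_d$ with $d\ge d_0$ we have $\bar\rho_l\ge\rho\,(C_0l)^{-\gamma}$.*

The first exponent is $1/4$ for $d=5$ and about $3/(8d)$ for large $d$.

On the lattice, $u_l$ and $\tilde u_l$ vanish outside $[-2l,2l]^d$. The lattice bounds in Theorems 2 and 4 and Corollary 6 therefore hold unchanged on the finite torus of side $n$, for all $l<n/4$.

## 5 Discussion

In a fully connected network, criticality is obtained by tuning the weights. In a GCN it can be supplied by the graph. On the high-dimensional graphs studied here, raising the weight variance avoids oversmoothing without ever making the loss of input correlations exponential. On the low-dimensional ones, the trade-off suggested by [1] is real.

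**Limitations.** We treat infinite width, erf, zero bias, uncorrelated inputs and two homogeneous families of graphs. On a fixed finite torus the bounds cover only depths up to a quarter of its side. We have not proved the convergence assumed in Theorem 5, and our proof of Theorem 4 gives a very large $d_0$. Criticality here concerns forward correlations. We make no claim about gradients or training.

**Outlook.** A bias makes the leading non-linear term quadratic instead of cubic, which suggests a critical dimension of six. It would also be useful to find a property of irregular graphs that plays the role of $d$.

## A Basic estimates

For $l\ge2$ we have $K^{(l)}(0)\le\sigma_w^2$, so the $\kappa_l$ are bounded above and away from zero. On $\mathbb G_d$ the $u_l$ are uniformly Lipschitz, by (1) and $\theta_l\le\pi/2$.

**Proof of Proposition 1(a).** Since $\arcsin u\ge u$, we have $u_l\ge\Gamma_lp_l$ and $\tilde u_l\ge\rho\Gamma_lp_l$.

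Define $\vartheta\in(0,1)$ by $(\pi/2)^{1-\vartheta}=1+\rho^2(\pi/2-1)$. The function $w(u)=\arcsin(u)/u$ is a power series in $u^2$ with positive coefficients and $w(0)=1$. Hence

$$w(\rho u)\le1+\rho^2(w(u)-1)\le w(u)^{1-\vartheta},$$

where the last step uses concavity of $w\mapsto w^{1-\vartheta}$ on $[1,\pi/2]$.

We claim that $\tilde u_l\le\rho(\Gamma_lp_l)^\vartheta u_l^{1-\vartheta}$. This holds for $l=1$. If it holds for $l$, then $\tilde u_l\le\rho u_l$, and so $\arcsin\tilde u_l\le\rho(\Gamma_lp_l)^\vartheta\theta_l^{1-\vartheta}$. Hölder's inequality for $P$ gives the claim for $l+1$.

Evaluate both bounds at $x=0$. Since $\vartheta\to1$ as $\rho\to0$, they also identify $\tau_l$. ∎

**Proof of (b).** Choose $0<\epsilon\le u_1(0)$ with $\lambda=\sigma_w^2(1-\epsilon)>1$. There is a ball $B$ around $0$ such that $u_l(0)\ge\epsilon$ implies $u_l\ge\frac\epsilon2 1_B$. On the lattice, take $B=\{0\}$.

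If $u_l(0)<\epsilon$, let $l-j$ be the last earlier layer with $u_{l-j}(0)\ge\epsilon$. The $j$ subsequent gains are all at least $\lambda$. Therefore

$$u_l(0)\ge\tfrac\epsilon2\lambda^jP^j1_B(0)\ge c\lambda^jj^{-d/2}\ge c'.\qquad∎$$

After shrinking $B$, we obtain

$$u_l\ge c\,1_B\quad\text{for all }l.\tag{3}$$

**Proof of (c).** Let $n=2L+1$ and $h_l=P^{n-l}u_l(0)/\Gamma_l$ for $l\le n$. Then $h_1=p_n(0)$ and $y_l:=\Gamma_l^2h_l^2\le1$.

The bound $\arcsin u\ge u+u^3/6$ and Jensen's inequality give $h_{l+1}\ge h_l(1+y_l/6)$. On $[0,1]$ we have $1-(1+y/6)^{-2}\ge y/4$, so

$$h_l^{-2}-h_{l+1}^{-2}\ge\Gamma_l^2/4 .$$

Summing gives $\sum_{l<n}\Gamma_l^2\le4p_n(0)^{-2}\le CL^d$. Now apply (b). ∎

## B Spatial differences of the covariance

**Geometric graphs.** Let $\nu=d/2-1$, and let $I_\mu$ be the modified Bessel function. Define

$$T_\mu h(r)=\int_0^\infty s\,(s/r)^\nu e^{-(r^2+s^2)/2}I_\mu(rs)\,h(s)\,ds .$$

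In polar coordinates, $P$ acts as $T_\nu$ on radial functions $h(|x|)$, and as $T_{\nu+1}$ on the radial part of $h(|x|)x_1/|x|$. Each $u_l$ is radial. Put $v_l=-u_l'(r)$. Since $P$ commutes with $\partial_1$,

$$v_1=ru_1,\qquad v_{l+1}=\kappa_{l+1}T_{\nu+1}[v_l/\cos\theta_l].\tag{4}$$

In particular, $v_l>0$ for $r>0$.

**Lattices.** Call $h$ *peaked* if it is invariant under permutations and sign changes of the coordinates, and

$$h(x)\ge h(x+e)\quad\text{whenever }x\cdot e\ge0,\ \ e\in\{e_1,\,e_1-e_2\}.$$

(For $d=1$ only $e_1$ occurs.) The function $\delta_0$ is peaked, and increasing maps preserve peakedness.

So does $A$. Fix $e$, and put $f(x)=h(x)-h(x+e)$ and $\mathbb H=\{x\cdot e\ge0\}$. Let $x^*$ be the reflection $x_1\mapsto-1-x_1$ if $e=e_1$, and $(x_1,x_2)\mapsto(x_2-1,x_1+1)$ otherwise. Then $f(x^*)=-f(x)$, and every site lies in $\mathbb H$, lies in $\mathbb H^*$, or is fixed. For $x,y\in\mathbb H$ we have $|x-y|_\infty\le|x-y^*|_\infty$. Thus

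$$Af(x)=\sum_{y\in\mathbb H}(A_{xy}-A_{xy^*})f(y)\ge0\qquad(x\in\mathbb H).$$

Hence every $u_l$ is peaked. For $x,y\in\mathbb Z^j$ and $z\in\mathbb Z^{d-j}$, it follows that

$$|y|_1\le|x|_\infty\ \Longrightarrow\ u_l(y,z)\ge u_l(|y|_1e_1,z)\ge u_l(|x|_\infty e_1,z)\ge u_l(x,z).\tag{5}$$

From now on let $e=e_1$, and put $A^-_{xy}=A_{xy}-A_{xy^*}$ on $\mathbb H$. This kernel is non-negative, and it equals $A_{xy}$ unless $x_1=y_1=0$. Define $v_l(x)=u_l(x)-u_l(x+e_1)$ on $\mathbb H$. Convexity of $\arcsin$ and (2) give

$$v_1=\Gamma_1(A^-)^2\delta_0,\qquad v_{l+1}\ge\kappa_{l+1}(A^-)^2\big[w_l(\cdot+e_1)^3v_l\big].\tag{6}$$

The next lemma contains Proposition 1(d).

**Lemma 7.** *On either graph, $u_l(0)-u_l(x)$ cannot tend to zero for every $x$. If $u_l\to u$ pointwise, then $u(x)\to0$ as $|x|\to\infty$.*

*Proof.* Let $T$ be $T_{\nu+1}$ on $L^2(r^{d-1}dr)$, or $(A^-)^2$ on $\ell^2(\mathbb H)$. It is a restriction of $P$ to odd functions, so it is positive semidefinite. Widely spread test functions show that its norm is one. Its compression to the ball of radius $R$ is compact, with top eigenvalue $\lambda_R\to1$ and a corresponding eigenfunction $\psi\ge0$. By (2), (4) and (6),

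$$\langle v_{l+1},\psi\rangle\ge\lambda_R\,a_l\,\langle v_l,\psi\rangle,\qquad a_l=\kappa_{l+1}\min_{|x|\le R+1}w_l(x)^3 .$$

These inner products are bounded, and positive for large $l$. We therefore have a contradiction if $\liminf_L(a_1\cdots a_L)^{1/L}\ge\lambda>1$ with $\lambda$ independent of $R$.

Suppose that $u_l(0)-u_l(x)\to0$ for every $x$. Then $a_l\sim\kappa_{l+1}w_l(0)^3$. We have $u_{l+1}(0)\le\kappa_{l+1}w_l(0)u_l(0)$. Proposition 1(b) thus gives both $\prod_{l\le L}\kappa_{l+1}w_l(0)\ge c$ and $w_l(0)\ge1+c$. We can take $\lambda=(1+c)^2$.

Suppose instead that $u_l\to u$, so that $\kappa_l\to\kappa$. By radial monotonicity or (5), $u$ has a limit $m$ at infinity, and $u\ge m$. Equation (1) gives $m=\kappa\arcsin m$. If $m>0$, then $\liminf a_l\ge\kappa w(m)^3=w(m)^2>1$, again a contradiction. ∎

## C Dimension at most three

**Proof of Theorem 2.** By (3), $\theta_l\ge u_l+u_l^3/12+c_01_B$ for some $c_0>0$. Define $F_0=0$ and

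$$F_{n+1}(\cdot\,;z_0,\dots,z_n)=z_0P\big[F_n+F_n^3/12+c_01_B\big],$$

where $F_n$ on the right is evaluated at $z_1,\dots,z_n$. Each $F_n(x;z)$ is a polynomial in $z$ with non-negative coefficients. By induction,

$$u_l\ge F_n(\cdot\,;\kappa_l,\dots,\kappa_{l-n+1})\qquad(l>n).\tag{7}$$

At $z=(1,\dots,1)$, the $F_n$ increase to a function $F$ with values in $[0,\infty]$. It satisfies

$$F\ge G*(F^3/12+c_01_B),\qquad G=\sum_{j\ge1}p_j .$$

We claim that $F(0)=\infty$. For $d\le2$ this is clear, because $G=\infty$. For $d=3$, the local central limit theorem gives $G(x)\ge c/(1+|x|)$, and so $F(x)\ge c/(1+|x|)$. For large $R$, the quantity $m_R=R\inf_{|x|\le R}F(x)$ then satisfies

$$m_R\ge c\int_{|x|\le R}F^3\ge c'\max\{\ln R,\ m_R^3\}.$$

This forces $m_R=\infty$ for large $R$, which proves the claim.

Fix $n$ with $S=F_n(0;1,\dots,1)\ge e$. The weighted AM–GM inequality, applied to the monomials of $F_n$, gives $F_n(0;z)\ge S\prod_jz_j^{n_j}$ with fixed $n_j\ge0$ and $n_0\ge1$. Since $u_l(0)<1$, (7) yields

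$$\sum_jn_j\ln\kappa_{l-j}\le-1\qquad(l>n).$$

Sum over $l\le L$. As $\ln\kappa_l$ is bounded, we get $(\sum_jn_j)\ln\Gamma_L\le-L+C$. Proposition 1(b) completes the proof. ∎

## D Geometric graphs of dimension at least five

We use the theorem of Hartman and Watson [19]: for each $z>0$ there is a probability measure $m_z$ on $(0,\infty)$ such that

$$I_\mu(z)/I_0(z)=\int e^{-\mu^2t/2}\,m_z(dt)\qquad\text{for all }\mu\ge0 .$$

For $d\ge5$, the number $\eta=\frac12\sqrt{d^2-6d+6}$ is real and satisfies $3\nu^2=2\eta^2+(\nu+1)^2$. Hölder's inequality therefore gives $I_\nu^3\le I_\eta^2I_{\nu+1}$. A second application of Hölder's inequality shows that, for non-negative functions,

$$h^3\le f^2v\quad\Longrightarrow\quad(T_\nu h)^3\le(T_\eta f)^2\,T_{\nu+1}v .\tag{8}$$

Write $b=b_d=\nu-\eta$, so that $b>1/2$. Put

$$\zeta_t(r)=t^{\,b-d/2}\,r^{-b}e^{-r^2/2t}.$$

Weber's integral states that $\int_0^\infty s^{\eta+1}e^{-s^2/2a}I_\eta(rs)\,ds=a^{\eta+1}r^\eta e^{ar^2/2}$. With $a=t/(t+1)$, it gives $T_\eta\zeta_t=\zeta_{t+1}$.

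**Lemma 8.** *There is $C_d$, depending only on $d$, such that for all $l\ge1$ and $r>0$,*

$$u_l^3\le(C_d\Gamma_l\zeta_{l+1})^2\,v_l .$$

*Proof.* For $l=1$ we have $u_1^3/v_1=\Gamma_1^2p_1^2/r$. The claim holds because $r^{b-1/2}e^{-r^2/4}$ is bounded.

If it holds for $l$, then (2) gives

$$\theta_l^3\le\frac{u_l^3}{\cos\theta_l}\le(C_d\Gamma_l\zeta_{l+1})^2\frac{v_l}{\cos\theta_l}.$$

Apply (8), multiply by $\kappa_{l+1}^3$, and use (1) and (4). ∎

**Proof of Theorem 3.** By (3), $u_l(r_0)\ge c$ for some fixed $r_0>0$. Lemma 8 gives

$$C\ge u_l(r_0)^{-2}-u_l(0)^{-2}=2\int_0^{r_0}\frac{v_l}{u_l^3}\,dr\ge c\,\Gamma_l^{-2}\,l^{\,d-2b}.$$

Thus $\Gamma_l\ge c\,l^{d/2-b}$, and $\tau_l\ge c\,l^{-b}$ by Proposition 1(b). ∎

**Proof of Corollary 6 on $\mathbb G_d$.** The mass $M=\int u_l\,dx$ is finite, since $u_l\le(\pi/2)^l\Gamma_lp_l$. Integration by parts gives $\int|x|v_l\,dx=d\cdot M$. By Lemma 8 and Hölder's inequality,

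$$M\le\Big(C_d\Gamma_l\int\zeta_{l+1}|x|^{-1/2}dx\Big)^{2/3}(d\cdot M)^{1/3}.$$

The integral is proportional to $(l+1)^{(2b-1)/4}$, so $M\le C_d'\Gamma_l\,l^{(2b-1)/4}$. Finally, $\int\tilde u_l\ge\rho\Gamma_l$. ∎

## E Lattices of large dimension

All constants in this appendix are absolute.

Let $S$ be the walk on $\mathbb Z$ started at $0$ with steps uniform on $\{-1,0,1\}$. Let $\omega$ be an independent walk on $\mathbb Z^4$ whose coordinates are independent copies of $S$. Fix a large multiple $r_0$ of $60$, and put $R(x)=(|x|^2+r_0^2)^{1/2}$. For a horizon $n\ge1$, define

$$q(\omega)=\mathbb P\big(1\le S_t\le R(\omega_t)/20\text{ for }1\le t\le n\ \big|\ \omega\big),$$

$$N(\omega)=\#\{t\le n:|\omega_t|<r_0\},\qquad \Phi=q^4\,(2/\pi)^{3N}.$$

**Lemma 9.** *There are $\delta,C>0$ with $\mathbb E\,\Phi(\omega)^{-\delta}\le Cn$ for all $n$.*

*Proof.* **Step 1: dividing time.** Set $t_0=r_0/60$ and $R_j=R(\omega_{t_j})$. Let $t_{j+1}$ be the first $t>t_j$ at which

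$$|\omega_t-\omega_{t_j}|\ge R_j/4\qquad\text{or}\qquad t-t_j=\lfloor10^{-7}R_j^2\rfloor .$$

Put $\Delta_j=t_{j+1}-t_j$ and $Q_j=R_j^2/\Delta_j\ge1$. Let $J$ be the first index with $t_J\ge n$.

The steps of $\omega$ have length at most $2$. For large $r_0$ we therefore have $\Delta_j\ge R_j/8$, and $|R(\omega_t)-R_j|\le R_j/3$ on $[t_j,t_{j+1}]$. It follows that $R_J\le Cn$. An interval containing a time with $|\omega_t|<r_0$ has bounded length, so $N\le C(1+J)$.

**Step 2: a lower bound on $q$.** Fix $\omega$. Call $S$ *centered* at $t_j$ if $|S_{t_j}-R_j/60|\le R_j/600$. Moving upward for the first $t_0$ steps respects the constraint in $q$ and makes $S$ centered at $t_0$.

From a centered position at $t_j$, draw the straight line to $R_{j+1}/60$ at time $t_{j+1}$. It lies in $[R_j/90,R_j/45]$, and its slope $a$ satisfies $|a|\le R_j/(100\Delta_j)\le0.08$. Let $E$ be the event that $S$ stays within $R_j/900$ of this line. On $E$ we have $0<S_t\le R_j/30\le R(\omega_t)/20$ throughout the interval, and $S$ is centered at $t_{j+1}$.

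Change the step probabilities to $(\frac13-\frac a2,\frac13,\frac13+\frac a2)$. Under this law $\mathbb Q$, Kolmogorov's inequality gives $\mathbb Q(E)\ge1/2$. The relative entropy over the interval is $\mathcal H\le\frac32a^2\Delta_j\le Q_j$. The entropy inequality $\mathbb Q(E)\ln(1/\mathbb P(E))\le\mathcal H+\ln2$ then gives $\mathbb P(E)\ge\frac14e^{-2Q_j}$.

Multiplying over the intervals and using the bound on $N$, we obtain

$$\Phi^{-1}\le C\exp\Big(C\sum_{j<J}Q_j\Big).\tag{9}$$

**Step 3: a supermartingale.** Condition on $\omega$ up to time $t_j$. The maximal Azuma inequality, applied to each coordinate, bounds the probability of moving a distance $R_j/4$ within $s$ steps by $8e^{-R_j^2/(128s)}$. Hence $Q_j$ has a uniform exponential tail, and $\mathbb E\Delta_j\ge cR_j^2$.

On $\mathbb R^4$, the Laplacian of $1/R$ is $-R^{-3}-3r_0^2R^{-5}$. Its third derivatives are $O(R^{-4})$, uniformly in $r_0$. For large $r_0$, one step of $\omega$ therefore lowers the expectation of $1/R$ by at least $R^{-3}/4$. Optional stopping gives $\mathbb E[R_j/R_{j+1}]\le1-c$.

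Since $R_j/R_{j+1}\le3/2$, there is $\delta'>0$ with $\mathbb E[e^{\delta'Q_j}R_j/R_{j+1}]\le1$. Thus $R_j^{-1}\exp(\delta'\sum_{i<j}Q_i)$ is a supermartingale. Stopping it at the bounded time $J$ and using $R_J\le Cn$ yields

$$\mathbb E\exp\Big(\delta'\sum_{j<J}Q_j\Big)\le Cn .$$

Together with (9), this proves the lemma. ∎

**Proof of Theorem 4 and of Corollary 6 on $\mathbb L_d$.** Fix $L$ and let $n=2L$. Let $X$ be the walk on $\mathbb Z^d$ with kernel $A$, started at $0$, and put $\mathcal W(X)=\prod_{l=1}^{L-1}w_l(X_{2l})$. Iterating (1) gives

$$\sum_xu_L(x)=\Gamma_LZ,\qquad Z=\mathbb E\,\mathcal W(X).$$

Iterating (6), and using $\sum v_L\le\sum u_L$, gives

$$Z\ge\mathbb E\big[\mathcal W(Y+e_1)^3;\ Y_t\cdot e_1\ge1\text{ for }1\le t\le n\big]\tag{10}$$

for any walk $Y$ with the law of $X$.

Group the coordinates into $m=\lfloor d/4\rfloor$ blocks of four and a remainder. The block walks $X^1,\dots,X^m$ are independent copies of $\omega$. Let $Y$ be $X$ with its first block replaced by an independent copy $Y^1$.

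Given $X$, all four coordinates of $Y^1_t$ stay in $[1,R(X^1_t)/20]$ for $1\le t\le n$ with probability $q(X^1)^4$. On this event there are two cases at each such time.

* If $|X^1_t|\ge r_0$, then $|Y^1_t+e_1|_1\le R(X^1_t)/4\le|X^1_t|_\infty$. By (5), $w_l(Y_t+e_1)\ge w_l(X_t)$.
* Otherwise, $w_l(Y_t+e_1)\ge1\ge\frac2\pi w_l(X_t)$.

So (10) implies $Z\ge\mathbb E[\mathcal W(X)^3\Phi(X^1)]$. By permutation symmetry, the same holds for every block. Averaging over blocks and applying the AM–GM inequality gives

$$Z\ge\mathbb E[\mathcal W(X)^3\,\Pi],\qquad\Pi=\prod_{i=1}^m\Phi(X^i)^{1/m}.$$

Hölder's inequality now yields

$$Z\le\big(\mathbb E[\mathcal W^3\Pi]\big)^{1/3}\big(\mathbb E\,\Pi^{-1/2}\big)^{2/3}\le Z^{1/3}\big(\mathbb E\,\Pi^{-1/2}\big)^{2/3}.$$

Choose $d_0$ so that $2m\delta\ge1$ for $d\ge d_0$. Independence, Jensen's inequality and Lemma 9 give

$$Z\le\mathbb E\,\Pi^{-1/2}=\big(\mathbb E\,\Phi^{-1/(2m)}\big)^m\le(2CL)^{1/(2\delta)}=:(C_0L)^\gamma .$$

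Since $u_L(0)\le\Gamma_LZ$, Proposition 1(a) gives $\tau_L\ge p_L(0)/Z$. Since $\sum\tilde u_L\ge\rho\Gamma_L$, we also have $\bar\rho_L\ge\rho/Z$. ∎

## F Equilibria

**Proof of Theorem 5.** Let $u_l\to u$ and $\kappa_l\to\kappa$. By Proposition 1, $\frac1l\ln\tau_l\to\ln\kappa\le0$. It remains to exclude $\kappa<1$, so suppose that this holds.

The function $\theta=\arcsin u$ satisfies

$$\sin\theta=\kappa P\theta,\qquad 0<\theta\le\theta(0)<\pi/2 .\tag{11}$$

By Lemma 7, $u$ vanishes at infinity. For $\lambda\in(\kappa,1)$, there is thus a ball $B'$ with $\kappa\theta\le\lambda u+C1_{B'}$. Iterating (11) gives $u\le C\sum_{j\ge1}\lambda^{j-1}P^j1_{B'}$. Hence $\theta$ decays exponentially, and on $\mathbb G_d$ so does its gradient, by (11). This justifies the calculations below. Fourier transforms are normalized to be unitary.

**(a) The geometric graph $\mathbb G_4$.** Pair (11) with the dilation derivative $2\theta+x\cdot\nabla\theta$. Integration by parts on the left and Plancherel's theorem on the right give

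$$\int\big[4(1-\cos\theta)-2\theta\sin\theta\big]dx=\int\frac{|k|^2}2\,y(k)\,|\hat\theta(k)|^2dk,\qquad y(k)=\kappa e^{-|k|^2/2}.$$

Since $0<y<1$, we have $\frac{|k|^2}2y\le-y\ln y\le\frac12(1-y^2)$. By (11), $\int y^2|\hat\theta|^2=\int\sin^2\theta$. Therefore $\int\Psi(\theta(x))\,dx\le0$, where

$$\Psi(s)=4(1-\cos s)-2s\sin s-\tfrac12(s^2-\sin^2s).$$

But $\Psi(0)=\Psi'(0)=0$, and $\Psi''(s)=2\sin s\,(s-\sin s)>0$ on $(0,\pi/2]$. So $\Psi(\theta)>0$ everywhere, a contradiction.

**(b) Lattices.** Suppose that solutions with $\kappa<1$ occur along a sequence $\sigma_w^2\downarrow1$. All $o(1)$ terms refer to this sequence.

With $a=u(0)$, equations (1) and (11) give

$$a\le\kappa\arcsin a\le\frac{\kappa a}{1-a^2}=\frac{\sigma_w^2a}{1+a}.$$

Thus $a\to0$ and $\kappa\to1$, so $P\theta/\theta\to1$ uniformly.

It follows that $\theta(x+e_i)/\theta(x)\to1$ uniformly. Otherwise, take sites $x_n$ where this fails. The functions $\theta(x_n+\cdot)/\theta(x_n)$ are locally bounded, because $\theta(y)\le CP\theta(x)$ for neighbors $x,y$. A subsequence would converge to a non-constant $f\ge0$ with $Pf=f$. This is impossible: non-negative harmonic functions of a symmetric, irreducible, finite-range walk on $\mathbb Z^d$ are constant [20].

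Define the antisymmetric discrete dilation

$$\Lambda\theta(x)=\tfrac12\sum_i\big[(x_i+\tfrac12)\theta(x+e_i)-(x_i-\tfrac12)\theta(x-e_i)\big].$$

Put $n(s)=s-\sin s$, so that $n(\theta)=(1-\kappa P)\theta$. We evaluate $\langle\Lambda\theta,n(\theta)\rangle$ in two ways.

First, $\hat P=\prod_ia_i^2$ with $a_i=(1+2\cos k_i)/3$, and

$$-\tfrac12\sin k_i\,\partial_i(a_i^2)=a_i(1-a_i)(1+\cos k_i)\le1-a_i^2 .$$

Also $\sum_i(1-a_i^2)\prod_{j\ne i}a_j^2\le1-\hat P$. Plancherel's theorem therefore gives

$$\langle\Lambda\theta,n(\theta)\rangle=-\frac\kappa2\int|\hat\theta|^2\sum_i\sin k_i\,\partial_i\hat P\ \le\ \langle\theta,(1-\kappa P)\theta\rangle\ \le\ \frac16\sum_x\theta^4 .\tag{12}$$

Second, write $s=\theta(x)$ and $t=\theta(x+e_i)$. Then

$$\langle\Lambda\theta,n(\theta)\rangle=\tfrac12\sum_{i,x}(x_i+\tfrac12)\big[t\,n(s)-s\,n(t)\big].$$

Every term is non-negative, because $\theta$ is peaked and $n(y)/y$ is increasing. Since $s\to0$ and $t/s\to1$ uniformly,

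$$t\,n(s)-s\,n(t)=st\int_t^s\big(n(y)/y\big)'dy=(1+o(1))\,\frac{s^4-t^4}{12}.$$

Summation by parts gives

$$\langle\Lambda\theta,n(\theta)\rangle=(1+o(1))\,\frac d{24}\sum_x\theta^4 .$$

For $d\ge5$, this contradicts (12). ∎
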